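# Minimax Regret for Linear Contextual Stochastic Shortest Path with Arbitrarily Long Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear Contextual Stochastic Shortest Path (CSSP), an adversary picks a point of the simplex before each episode, and the learner faces the corresponding mixture of $d$ unknown environments. A mixture can be arbitrarily slower than its components, and existing regret bounds grow with the optimal hitting time $T_\star$ or the inverse minimal loss. We ask how much regret slow contexts can force. The worst case over all $T_\star$ is finite, and the minimax regret is
$$\widetilde\Theta\Big(B_\star\sqrt{d\,|S|^3|A|^2K}\Big)$$
for $K\ge d|S|^3|A|^2$ episodes, where $S$ and $A$ are the state and action sets and $B_\star$ bounds the optimal loss. The hidden logarithms involve neither $T_\star$ nor the minimal loss. The lower bound is linear in $|A|$, so the tabular rate $\sqrt{|A|K}$ cannot be attained uniformly in the horizon, even with $d=4$. Finiteness depends on the shape of the context set. For a set with $F\le\infty$ facets we pay a factor $\sqrt{\log\min\{F,T_\star\}}$, and we give three-dimensional sets on which this factor is necessary.

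## 1 Introduction

Polikar and Cohen (2025) introduced linear CSSP. In each episode the learner observes a context $c$ in the simplex and must reach a goal in a Stochastic Shortest Path (SSP) instance whose dynamics and losses are linear in $c$. Their algorithm has regret $\widetilde O(K^{2/3}d^{2/3}|S||A|^{1/3}B_\star^2T_\star)$. When all losses exceed $\ell_{\min}$, the leading term of its regret is $\widetilde O(\sqrt{Kd^2|S|^3|A|B_\star^3/\ell_{\min}})$.

In this model the hitting time is largely in the adversary's hands. Consider one state and two actions. The first reaches the goal at loss $1$. The second is free, reaches the goal with probability $c_1$, and otherwise stays put. At every vertex of the simplex the optimal proper policy takes one step, but at an interior context it takes $1/c_1$ steps. By approaching a face, the adversary can make episodes as long as it likes.

In a single tabular environment, long episodes are nearly harmless. Zhou et al. (2026) obtain regret $\widetilde O(\sqrt{|S||A|K}+|S|^8|A|^3)$ in finite-horizon MDPs, without even a logarithm of the horizon. Such results first collect about as many samples of each state-action pair as one episode can use. Contexts defeat this approach, because the next context can magnify a transition that was invisible in all earlier episodes. We therefore ask: *can slow contexts force unbounded regret, and if not, what do they cost?*

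We give three results.

1. On the simplex, regret $\widetilde O(B_\star\sqrt{d|S|^3|A|^2K})$ is achievable whatever the value of $T_\star$ (Theorem 4.1). To our knowledge, this is the first bound for adversarial, continuous contexts that is entirely free of the horizon.
2. This rate is optimal in every parameter (Theorem 4.2). The lower bound exceeds the usual $\sqrt{d|S||A|K}$ by a factor of $|S|\sqrt{|A|}$.
3. On a cylinder of contexts with $|S|=|A|=2$, the minimax regret has order $B_\star\sqrt{K\log T_\star}$ up to logarithms in $K$, until it becomes linear in $K$ (Theorems 4.1 and 4.3).

The upper bound rests on two observations. On the simplex, a transition probability is a sum of $d$ nonnegative terms. Each term is negligible until some episode first exposes it, and the length of that episode reveals its scale. This gives an estimator whose error does not depend on how small the probabilities are. We also show that a policy covering the *expected visit counts* of another policy covers its *hitting probabilities*, with no factor for the episode length (Lemma 4).

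Our algorithm runs in polynomial time only for fixed $d$, and removing this restriction is open. We also leave open the exact rate for moderate $T_\star$, and the case of a disc of contexts.

### 1.1 Additional related work

Tabular SSP has minimax regret $\widetilde\Theta(B_\star\sqrt{|S||A|K})$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). Bounds for linear mixture SSP (Min et al., 2022; Di et al., 2023) depend at least logarithmically on $1/\ell_{\min}$ or $T_\star$. Horizon-free bounds for linear mixture MDPs likewise retain logarithms of the horizon (Zhou and Gu, 2022). For tabular MDPs these logarithms were removed by Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026). Chen (2026) shows that the tabular rate exceeds $\sqrt{|S||A|K}$ by at least an iterated logarithm. With contexts, our separation is polynomial.

Contextual mixtures of MDPs are due to Modi et al. (2018). Modi and Tewari (2020) prove a finite-horizon lower bound of order $\sqrt{d|S||A|K}$ by treating the vertices as separate problems.

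We follow the reduction from decision making to online estimation of Foster and Rakhlin (2020) and Foster et al. (2021). The log-barrier planner is that of Levy et al. (2023), whose guarantee is polynomial in the horizon. Our forecaster combines tempered likelihoods (Zhang, 2006) with experts indexed by their exceptional rounds (Ben-David et al., 2009). Cutting episodes into intervals with a terminal penalty follows Cohen et al. (2021). The testing step of Theorem 4.2 is the bandit argument of Auer et al. (2002).

## 2 Preliminaries

### 2.1 Stochastic Shortest Path

An SSP has finite sets $S$ and $A$, a goal $g\notin S$, dynamics $P$, and losses in $[0,1]$. A policy is *proper* if it reaches $g$ almost surely from every state. We write $\pi^\star$ for an optimal stationary deterministic proper policy, and $\mathcal V^\star(s)$ for its expected total loss from $s$. Zero losses are allowed.

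### 2.2 Absorbing MDPs

An *absorbing MDP* has a finite set $X$ of nonterminal states, actions $A$, a start state $x_0$, and finitely many terminal states with costs in $[0,1]$. Its kernel $Q$ moves to a terminal state with positive probability from every pair $z=(x,a)$.

Policies are stationary and may be randomized. Let $v_Q^\pi$ be the expected terminal cost, and let the *occupancy measure* $q(z)$ be the expected number of visits to $z$. The occupancy measures form a compact polytope, $v$ is linear on it, and $q$ is realized by the policy $\pi(a\mid x)\propto q(x,a)$.

Given $h:X\times A\to[0,1]$, *mark* each step taken at $z$ independently with probability $h(z)$. Let $u_Q^\pi$ be the probability that some step is marked. Finally, write $H^2(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$.

**Lemma 1.** *If every entry of $Q'$ is within a factor $e^{\pm\beta}$ of the corresponding entry of $Q$, then $|v_Q^\pi-v_{Q'}^\pi|$ and $|u_Q^\pi-u_{Q'}^\pi|$ are at most $2|X|\beta$.*

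*Proof.* We use the forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3). A forest assigns one outgoing edge to each nonterminal state without forming a cycle, and its weight is the product of these $|X|$ transition probabilities. The probability of absorption at $y$ is the total weight of the forests leading from $x_0$ to $y$, divided by the total weight of all forests. Hence absorption probabilities change by a factor of at most $e^{\pm2|X|\beta}$. For $u$, treat the first mark as absorption in an extra state. Both quantities lie in $[0,1]$, so the additive bounds follow. ∎

The next lemma, proved in Appendix A.1, is a truncated form of the subadditivity of the Hellinger distance (compare Foster et al., 2021).

**Lemma 2.** *If $h(z)\ge H^2(Q(\cdot\mid z),Q'(\cdot\mid z))$ for all $z$, then $u^\pi_{Q'}\le18\,u_Q^\pi$ and $|v_Q^\pi-v^\pi_{Q'}|\le5\sqrt{u_Q^\pi}$.*

## 3 Problem Setup: Linear CSSP over a Convex Context Set

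Let $\mathcal C\subset\{c\in\mathbb R^d:\sum_jc_j=1\}$ be a known compact convex set. Let $F$ be its number of facets, with $F=\infty$ if it is not a polytope.

**Assumption 1.** There are unknown vectors $P^\star(s'\mid s,a)$ and $L^\star(s,a)$ such that, for every $c\in\mathcal C$, the following hold. The next state has distribution $P^c(s'\mid s,a)=\langle c,P^\star(s'\mid s,a)\rangle$ on $S\cup\{g\}$. The loss lies in $[0,1]$, has mean $\ell^c(s,a)=\langle c,L^\star(s,a)\rangle$, and is drawn independently of the next state.

When $\mathcal C$ is the simplex, this is the model of Polikar and Cohen (2025), and $F\le d$.

**Assumption 2.** Every context admits a proper policy. From every state, $\pi_c^\star$ has expected loss at most $B_\star$ and expected hitting time at most $T_\star$. The learner knows $B_\star,T_\star\ge1$.

**Interaction protocol.** In episode $k$, an adaptive adversary reveals a context $c_k$ and an initial state $s^k_{\rm init}$. The learner acts until it reaches $g$, observing every transition and loss.

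**Learning formulation.** The regret is
$$R_K=\sum_{k=1}^K\Big[\sum_t\ell_{k,t}-\mathcal V^\star_{c_k}(s^k_{\rm init})\Big],$$
and $R_K=\infty$ if some episode never ends. The minimax regret $\mathfrak R_K(\mathcal C,B_\star,T_\star)$ is the infimum over learners of the largest $\mathbb E[R_K]$ over instances and adversaries satisfying these assumptions. Put
$$\Phi=\log_2(2+\min\{F,T_\star\}),\qquad D=d\,|S|^3|A|^2\,\Phi .$$
The notation $\widetilde O$ hides only polylogarithmic factors in $K$, $D$ and $1/\delta$.

## 4 Algorithm and Main Results

**Parameters.** Let $\delta\in(0,1)$, and let $C_0$ be a large absolute constant. Define $\iota=\log(MD/\delta)$ and $G=C_0\iota^2\sqrt{DM}$, where $M$ is the least power of two such that $M\ge4K$ and $G\le M/4$. Thus $M=\widetilde O(K+D)$. Set
$$J=2\log_2M,\quad \epsilon=\frac1{MT_\star},\quad \eta=\frac{\delta}{100\,d|S|^2|A|M^2},\quad n=\lceil9\eta^{-3}\rceil,\quad\gamma=|S||A|\sqrt{M/D}.$$

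**Intervals.** Episodes are divided into intervals. After a step with loss $\ell$, the learner draws a *tick* with probability $\ell/B_\star$ and, independently, a *timeout* with probability $\epsilon$. The interval *succeeds* if the step reaches $g$. Otherwise it *fails* if there is a timeout or if this is its $J$-th tick. After a failure, a new interval starts from the current state.

The *score* of an interval is its number of ticks, plus $2$ if it fails. An interval is thus an absorbing MDP on $X=S\times\{0,\dots,J-1\}$, where the second coordinate counts ticks and the terminal cost is the score divided by $J+2$. Its kernel $Q$ is induced by the product of the next-state, tick and timeout distributions.

**Forecasts.** A *channel* is a triple $(s,a,o)$, where $o$ is a next state, "tick" or "no tick". Each time $(s,a)$ is played, the channel emits a bit indicating whether $o$ occurred. In interval $m$, whose context we denote by $c_m$, the bit has mean $\lambda_m=f(c_m)$ for an unknown linear $f:\mathcal C\to[0,1]$.

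Let $\bar N_m$ be the number of bits emitted in the interval. We discard all bits after the $n$-th one-bit. Let $N_m$ be the number kept and $Y_m\le n$ the number of ones among them, and put $\Lambda_m(p)=p^{Y_m}(1-p)^{N_m-Y_m}$.

Each channel has a finite class $\mathcal E$ of experts. Expert $\xi$ predicts $p_m(\xi)\in[0,1]$ before interval $m$.

* If $F\le T_\star$, let $\phi_0=1$ and let $\phi_1,\dots,\phi_F\ge0$ be linear functions on $\mathcal C$ defining its facets. On the simplex these are the coordinates. An expert is a set of at most $d$ triples $(j,r,y)$, where $0\le j\le F$, $1\le r\le M$, and $y\in(0,\eta^{-5}]$ is a multiple of $\eta^{16}$. Omitting terms with a zero denominator, it predicts
$$p_m(\xi)=\min\Big\{1,\sum_{(j,r,y)\in\xi,\ r<m}\frac{y\,\phi_j(c_m)}{N_r\,\phi_j(c_r)}\Big\}.\tag{1}$$
* If $F>T_\star$, take a minimal $(\epsilon\eta^6/2)$-net, in the supremum norm, of the linear functions $\mathcal C\to[0,1]$. Each $f'$ in the net gives an expert predicting $\max\{0,f'(c_m)-\epsilon\eta^6/2\}$.

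In both cases $\log|\mathcal E|=O(d\Phi\iota)$. Starting from uniform weights $w_1$, the forecast $\hat\lambda_m$ is a $w_m$-weighted median of the predictions. The update is
$$w_{m+1}(\xi)=\frac{w_m(\xi)}2\Big(1+\frac{\Lambda_m(p_m(\xi))^{1/4}}{\bar\Lambda_m}\Big),\qquad\bar\Lambda_m=\sum_\xi w_m(\xi)\Lambda_m(p_m(\xi))^{1/4},\tag{2}$$
with no change if $\bar\Lambda_m=0$.

**Planning.** For each $(s,a)$, normalize the next-state forecasts and the tick forecasts into two distributions, choosing arbitrarily if a sum is zero. With the known timeout probability, these define a kernel $\hat Q$. Let $\mathcal Z$ be the set of pairs whose state is reachable from $x_0$ under $\hat Q$. Over the occupancy measures of $\hat Q$, solve
$$\min_q\ v_{\hat Q}(q)-\frac1\gamma\sum_{z\in\mathcal Z}\log q(z).\tag{3}$$
The policy is $\pi(a\mid x)\propto q(x,a)$ at reachable states and uniform elsewhere.

> **Algorithm 1.** Until $K$ episodes are complete:
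> 1. If the number of completed intervals is a multiple of $M$, start a new *block* by resetting all forecasters.
> 2. Compute the forecasts for the current context and form $\hat Q$.
> 3. Solve (3) with $x_0=(\text{current state},0)$, and play $\pi$ for one interval.
> 4. Apply (2) in every channel. If the interval succeeded, begin the next episode.

**Theorem 4.1.** *With probability at least $1-\delta$, and also in expectation, Algorithm 1 satisfies*
$$R_K=\widetilde O\big(B_\star\sqrt{DK}+B_\star D\big).$$

**Theorem 4.2.** *Let $\mathcal C$ be the simplex, with $d\ge4$, $|S|\ge7$, $|A|\ge2$ and $T_\star\ge2^{80}|S|^2B_\star^2$. Put $D'=d|S||A|\min\{|S|^2|A|,\log_2T_\star\}$. For all $K\ge D'$,*
$$\mathfrak R_K(\mathcal C,B_\star,T_\star)=\Omega\big(B_\star\sqrt{D'K}\big).$$

**Corollary 4.2.1.** *On the simplex, for $d\ge4$, $|S|\ge7$, $|A|\ge2$ and $K\ge d|S|^3|A|^2$,*
$$\sup_{T_\star<\infty}\mathfrak R_K(\mathcal C,B_\star,T_\star)=\widetilde\Theta\Big(B_\star\sqrt{d|S|^3|A|^2K}\Big).$$

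**Theorem 4.3.** *For every $F\in\{7,8,\dots\}\cup\{\infty\}$ there is a three-dimensional convex set $\mathcal C_F$ with $F$ facets such that, for $|S|=|A|=2$, $T_\star\ge256B_\star^2$ and all $K$,*
$$\mathfrak R_K(\mathcal C_F,B_\star,T_\star)=\Omega\Big(B_\star\min\big\{K,\sqrt{K\log\min\{F,T_\star\}}\big\}\Big).$$

**Prior knowledge of $T_\star$.** Unlike the algorithm of Polikar and Cohen (2025), ours takes $T_\star$ as input. On the simplex, overestimating it leaves the regret bound unchanged, although episodes may become longer. For example, the input $2^K$ covers every instance whose hitting time is at most $2^K$. Some input is needed: without prior knowledge, dependence on the hitting time is unavoidable even without contexts (Chen et al., 2023). Our proof uses Assumption 2 only at the contexts that are played.

**Computational complexity.** Problem (3) is a convex program in $|S||A|J$ variables. On the simplex each channel has $(M/\eta)^{O(d)}$ experts, which is polynomial for fixed $d$.

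### 4.1 Regret analysis

Fix a block and index its intervals by $m\le M$. If the run ends early, treat the remaining intervals as empty. Let $\mathbb E_m$ denote expectation given the history before interval $m$, including its context and start state.

Lemma 1 lets us ignore small relative errors. For a given channel, let $\tilde\lambda_m$ be the point of $[e^{-\eta}\lambda_m,e^\eta\lambda_m]$ closest to $\hat\lambda_m$, and set $\tilde\rho_m=(\hat\lambda_m^{1/2}-\tilde\lambda_m^{1/2})^2$. The following lemma is proved in Appendix A.2.

**Lemma 3.** *For each channel, with probability at least $1-4M\eta$,*
$$\sum_{m\le M}\mathbb E_m\min\{1,\bar N_m\tilde\rho_m\}=O(d\Phi\iota).$$

**High probability event.** Let $\Omega$ be the event that this bound holds for all channels. There are at most $4|S|^2|A|$ channels, so $\Pr[\Omega]\ge1-\delta/(6M)$.

The truncation at $1$ in Lemma 3 creates a difficulty. The log barrier guarantees large expected visit counts, but a large expectation might come from a rare and very long trajectory, which the truncation discounts. The next lemma shows that this causes no loss. Its last step is the path argument behind Thomson's principle for electrical networks.

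**Lemma 4.** *Fix an absorbing MDP and $h$. Let $\pi,\pi'$ have occupancy measures $q,q'$, and let $\Gamma=\sum_{z:q'(z)>0}q'(z)/q(z)<\infty$. Then $u^{\pi'}\le2(\Gamma+1)u^\pi$.*

*Proof.* Let $U(x)$ be the probability that $\pi$, started at $x$, has a marked step. Set $U=0$ at terminal states and $u=U(x_0)$. The *increment* $\Delta$ of a step from $x$ to $x'$ is $1-U(x)$ if the step is marked, and $U(x')-U(x)$ otherwise. Put $\sigma^2(z)=\mathbb E[\Delta^2\mid z]$.

Write $Q\psi(z)$ for the mean of $\psi$ at the next state. Under $\pi$ the increments have mean zero, so
$$U(x)=\sum_a\pi(a\mid x)\,[h+(1-h)QU](x,a),$$
$$\sum_a\pi(a\mid x)\sigma^2(x,a)=\sum_a\pi(a\mid x)\,[h+(1-h)Q(U^2)](x,a)-U(x)^2.$$
For every $\psi$ vanishing at terminal states, $\sum_{x,a}q(x,a)[Q\psi(x,a)-\psi(x)]=-\psi(x_0)$. Taking $\psi=U$ gives $\sum_zq\,h\,(1-QU)=u$. Taking $\psi=U^2$ and using $1-U^2\le2(1-U)$ gives
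$$\sum_zq\,\sigma^2=\sum_zq\,h\,(1-Q(U^2))-u^2\le2u-u^2.\tag{4}$$

Now run $\pi'$ and suppose a mark occurs. Erase the loops from the path up to the first marked step. The remaining steps start at distinct states, and their increments sum to $1-u$. By Cauchy–Schwarz,
$$(1-u)^2\,\mathbf 1\{\text{a mark occurs}\}\le\Gamma\sum_t\frac{q(z_t)}{q'(z_t)}\Delta_t^2,$$
where the sum has been extended to all steps. Taking expectations and using (4) gives $(1-u)^2u^{\pi'}\le\Gamma(2u-u^2)$. Adding the inequality $(2u-u^2)u^{\pi'}\le2u-u^2$ finishes the proof. ∎

**Lemma 5.** *Let $\pi$ solve (3) for $\hat Q$. Suppose $\tilde Q$ is entrywise within a factor $e^{\pm\beta}$ of $Q$, and $h(z)\ge H^2(\hat Q(\cdot\mid z),\tilde Q(\cdot\mid z))$ for all $z$. Then every $\pi'$ satisfies*
$$v_Q^\pi-v_Q^{\pi'}\le\frac{|X||A|+1}\gamma+800\gamma\,u_Q^\pi+(1600\gamma+4)|X|\beta .$$

*Proof.* Define $\Gamma$ from the occupancy measures in $\hat Q$, and write $\hat u=u^\pi_{\hat Q}$. First-order optimality in (3) gives $v^\pi_{\hat Q}-v^{\pi'}_{\hat Q}\le(|\mathcal Z|-\Gamma)/\gamma$. By Lemmas 2 and 4,
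$$v^\pi_{\tilde Q}-v^{\pi'}_{\tilde Q}\le\frac{|\mathcal Z|-\Gamma}\gamma+5\sqrt{\hat u}+5\sqrt{2(\Gamma+1)\hat u}\le\frac{|\mathcal Z|+1}\gamma+43\gamma\hat u.$$
The last step uses $13\sqrt{(\Gamma+1)\hat u}\le(\Gamma+1)/\gamma+43\gamma\hat u$. Lemma 2 also gives $\hat u\le18u^\pi_{\tilde Q}$. Now apply Lemma 1 to $v^\pi$, $v^{\pi'}$ and $u^\pi$. ∎

Appendix A.3 combines Lemmas 3 and 5 to prove Theorem 4.1.

### 4.2 Lower bounds

Both constructions split the episodes into epochs and pose a fresh bandit problem in each one.

For Theorem 4.2, consider contexts in which three weights are proportional to $(1,x,x^2)$. An arm with hidden scale $a$ exits well at rate $1+\alpha ax$ and badly at rate $1+\alpha a^2x^2/16$. It looks neutral when $ax\ll1$, is good when $ax\approx1$, and is bad afterwards. Increasing $x$ therefore activates the arms one at a time in an unknown order. Each arm can be reused for every pair of coordinates and every pair of successor states. This yields about $d|S|^2|A|$ epochs, each with about $|S||A|$ arms (Appendix A.4).

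For Theorem 4.3, the tangents of a parabola give probabilities $(x-\vartheta)^2$ that are linear in the context. The adversary zooms in on $\vartheta$ and makes the learner pay for one new digit per epoch (Appendix A.5).

## A Proofs

### A.1 Proof of Lemma 2

Write $u=u^\pi_Q$. Let $\mathcal L_t$ be the square root of the likelihood ratio of $Q'$ to $Q$ over the first $t$ steps. Let $\tau$ be the first step that is marked, reaches a terminal state, or has $\mathcal L_t>4$. Denote by $\mu$ and $\mu'$ the two laws of the marked trajectory stopped at $\tau$.

Under $Q$, the process $\mathcal L_{t\wedge\tau}$ is bounded. Step $t$ reduces its conditional mean by $\mathcal L_{t-1}H^2(Q(\cdot\mid z_t),Q'(\cdot\mid z_t))\le4h(z_t)$. Hence
$$H^2(\mu,\mu')=1-\mathbb E_Q\mathcal L_\tau\le4\,\mathbb E_Q\sum_{t\le\tau}h(z_t)\le4u,$$
because at most one step up to $\tau$ is marked. Thus $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le8u$, and in particular $\mu(\mathcal L_\tau>4)\le8u/9$.

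Let $E$ be the event that step $\tau$ is marked or $\mathcal L_\tau>4$. Then $\mu(E)\le2u$, and the triangle inequality gives $\mu'(E)\le(\sqrt{2u}+\sqrt{8u})^2=18u$. Every trajectory with a mark lies in $E$, which proves the first claim.

Outside $E$, the stopped trajectory is complete. A maximal coupling of $\mu$ and $\mu'$ therefore gives
$$|v_Q^\pi-v_{Q'}^\pi|\le\mathrm{TV}(\mu,\mu')+\mu(E)\le\sqrt{8u}+2u\le5\sqrt u.\qquad∎$$

### A.2 Proof of Lemma 3

Put $\rho_m(p)=(\sqrt p-\sqrt{\lambda_m})^2$ and
$$I_m=\mathbb E_m\big[1-e^{-N_m\rho_m(\hat\lambda_m)/2}\big],\qquad Z_m=\bar\Lambda_m/\Lambda_m(\lambda_m)^{1/4}.$$

**Step 1: a wrong median shrinks $Z_m$.** The Hellinger affinity between Bernoulli variables with means $p$ and $\lambda_m$ is at most $e^{-\rho_m(p)/2}$. Whether a further bit is drawn and kept depends only on the past. Optional stopping therefore gives
$$\mathbb E_m\big[(\Lambda_m(p)/\Lambda_m(\lambda_m))^{1/2}e^{N_m\rho_m(p)/2}\big]\le1.$$
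By the AM–GM inequality,
$$\mathbb E_m\big[(\Lambda_m(p)/\Lambda_m(\lambda_m))^{1/4}\big]\le1-\tfrac12\mathbb E_m\big[1-e^{-N_m\rho_m(p)/2}\big].$$
Since $\hat\lambda_m$ is a median, experts of total weight at least $1/2$ have $\rho_m(p_m(\xi))\ge\rho_m(\hat\lambda_m)$. Hence $\mathbb E_mZ_m\le1-I_m/4$, and $\prod_m\frac{1+Z_m}2e^{I_m/8}$ is a nonnegative supermartingale. With probability at least $1-\eta$,
$$\frac18\sum_mI_m\le\log\frac1\eta+\sum_m\log\frac2{1+Z_m}.\tag{5}$$

**Step 2: some expert is accurate.** With probability at least $1-3M\eta$, every interval satisfies:

* (a) $N_m\lambda_m\le n/\eta\le10\eta^{-4}$;
* (b) $Y_m=0$ or $N_m\lambda_m\ge\eta$;
* (c) $N_m\le1/(\epsilon\eta)$.

Items (a) and (c) follow from Markov's inequality, since $\lambda_m\mathbb E_mN_m=\mathbb E_mY_m\le n$ and $\mathbb E_mN_m\le1/\epsilon$. Item (b) follows from a union bound over the first $\lfloor\eta/\lambda_m\rfloor$ bits.

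We claim that on this event some expert $\xi$ satisfies, in all but at most $d$ intervals,
$$p_m(\xi)\le\lambda_m\quad\text{and}\quad N_m(\lambda_m-p_m(\xi))\le\eta^5.\tag{6}$$
For the net, (6) holds in every interval by (c).

For the class (1), Farkas' lemma and Carathéodory's theorem give $f=\sum_ja_j\phi_j$ on $\mathcal C$, with at most $d$ terms and all $a_j>0$. Let $r_j$ be the first interval $r$, if any, with $N_ra_j\phi_j(c_r)\ge\eta^6$. By (a), this quantity is at most $\eta^{-5}$. Round it down to a multiple $y_j$ of $\eta^{16}$, which changes it by a relative amount at most $\eta^{10}$. Let $\xi$ consist of the triples $(j,r_j,y_j)$.

Consider an interval $m$ different from every $r_j$. The expert underestimates each term with $r_j<m$ by a relative amount at most $\eta^{10}$. It omits the other terms, each of which contributes less than $\eta^6$ to $N_m\lambda_m$. By (a), the error in (6) is at most $(10+d)\eta^6\le\eta^5$.

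**Step 3: the weight of $\xi$ bounds the sum in (5).** Suppose (6) holds in interval $m$. Each zero bit is at least as likely under $p_m(\xi)$ as under $\lambda_m$. If $Y_m\ge1$, then (b) gives $p_m(\xi)\ge(1-\eta^4)\lambda_m$. Therefore
$$\log\frac{\Lambda_m(\lambda_m)}{\Lambda_m(p_m(\xi))}\le2n\eta^4\le20\eta.$$
Applying $(1+x)/2\ge\sqrt x$ to $Z_m$ and to the update (2) gives
$$\log\frac2{1+Z_m}\le-\frac12\log Z_m\le\log\frac{w_{m+1}(\xi)}{w_m(\xi)}+3\eta.$$
In an exceptional interval, the left side is at most $\log2$ and the weight falls by at most half. Summing over intervals gives $\sum_m\log\frac2{1+Z_m}\le\log|\mathcal E|+2d+1$. By (5), $\sum_mI_m=O(d\Phi\iota)$.

**Step 4: restoring the discarded bits.** We have $\tilde\rho_m\le\rho_m(\hat\lambda_m)$. If $\tilde\rho_m>0$, then $\rho_m(\hat\lambda_m)\ge\lambda_m\eta^2/9$.

Bits are discarded only if $Y_m=n$. By Markov's inequality, $Y_m=n$ and $N_m\lambda_m<n\eta$ hold together with probability at most $\eta$. Outside this event, if $\tilde\rho_m>0$ and a bit is discarded, then $N_m\rho_m(\hat\lambda_m)\ge n\eta^3/9\ge1$. Consequently,
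$$\mathbb E_m\min\{1,\bar N_m\tilde\rho_m\}\le\mathbb E_m\min\{1,N_m\rho_m(\hat\lambda_m)\}+\eta\le3I_m+\eta.$$
Summing over $m$ proves the lemma. ∎

### A.3 Proof of Theorem 4.1

For an interval $m$ starting at $s_m$, define
$$W_m=\frac{\text{loss in interval }m-\mathcal V^\star_{c_m}(s_m)}{B_\star}+2\cdot\mathbf 1\{m\text{ fails}\}.$$
Define $W_m'$ as the score minus $\mathcal V^\star_{c_m}(s_m)/B_\star$. Then $\mathbb E_mW_m=\mathbb E_mW'_m\le J+2$.

Every interval that does not begin an episode follows a failure, and at most $K$ intervals succeed. Hence, for a completed run and for any $m'$ completed intervals respectively,
$$R_K\le B_\star\sum_mW_m,\qquad\sum_{m\le m'}W_m\ge m'-2K.\tag{7}$$

**The comparator.** From any state, $\pi^\star_{c_m}$ produces at most one tick in expectation. It therefore produces two or more with probability at most $1/2$. By the strong Markov property, it produces $J$ ticks with probability at most $2^{-J/2}=1/M$. It times out with probability at most $\epsilon T_\star=1/M$. Its expected score is thus at most $\mathcal V^\star_{c_m}(s_m)/B_\star+4/M$.

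**One interval.** Build $\tilde Q$ from the numbers $\tilde\lambda_m$ in the same way that $\hat Q$ is built from the forecasts. It is entrywise within a factor $e^{\pm4\eta}$ of $Q$.

Apply the inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|b\|}$ to the vectors with entries $\hat\lambda_m^{1/2}$ and $\tilde\lambda_m^{1/2}$, separately for next states and for ticks. Here $\|b\|^2\ge e^{-\eta}$. Since $H^2$ is subadditive over products, Lemma 5 applies with $\beta=4\eta$ and
$$h((s,i),a)=\min\Big\{1,\,3\sum_o\tilde\rho_m(s,a,o)\Big\}.$$
If a forecast vector is zero, this formula gives $h=1$, which is also valid. Moreover,
$$u_Q^\pi\le3\sum_{\rm channels}\mathbb E_m\min\{1,\bar N_m\tilde\rho_m\}.$$

**One block.** Sum the nonnegative bounds of Lemma 5 over the block, using $4M|X|\eta\le1$. On $\Omega$, every partial sum satisfies
$$\sum_m\mathbb E_mW_m\le4+(J+2)\cdot O\Big(\frac{M|S||A|J}\gamma+\gamma\,d|S|^2|A|\Phi\iota\Big)=O(\iota^2\sqrt{DM}).$$
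For large $C_0$, this is at most $G/2$.

**High probability.** By the maximal Azuma inequality, with probability at least $1-\delta/3$, all partial sums of $W'_m-\mathbb E_mW'_m$ in the first block are at most $G/4$.

To pass from ticks to losses, let $\theta=M^{-1/2}$. The process
$$\exp\Big((1-e^{-\theta})\sum_t\ell_t/B_\star-\theta\sum_t\mathrm{tick}_t\Big)$$
is a supermartingale. A block has at most $JM$ ticks, and $\theta/(1-e^{-\theta})\le1+\theta$. By Ville's inequality, with probability at least $1-\delta/3$, all partial sums of $W_m-W'_m$ are at most $J\sqrt M+(1+\sqrt M)\log(3/\delta)\le G/4$.

On these two events and $\Omega$, every partial sum of $W_m$ in the first block is at most $G$. By (7), the run ends within $2K+G<M$ intervals, and $R_K\le B_\star G$.

**Expectation.** Given the past, each block contributes at most $G/2+(J+2)\delta/6\le G$ to the expectation of $\sum_mW_m$. Let $\nu$ be the number of blocks started and $\nu_b=\min\{\nu,b\}$. By (7),
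$$\mathbb E[(\nu_b-1)M-2K]\le G\,\mathbb E\nu_b.$$
Since $G\le M/4$ and $K\le M/4$, this gives $\mathbb E\nu_b\le2$. The run therefore ends almost surely. The partial sums are bounded below by $-2K$, so Fatou's lemma gives $\mathbb ER_K\le2B_\star G$.

Finally, $G=\widetilde O(\sqrt{DK}+D)$. ∎

### A.4 Proof of Theorem 4.2

Notation in this and the next subsection is local. We may assume that the learner ends every episode almost surely on every admissible instance.

**Parameters.** Set
$$I=\lfloor(|S|-1)/3\rfloor,\quad n=I(|A|-1),\quad d'=\lfloor d/2\rfloor-1,\quad E_0=\lfloor\tfrac1{80}\log_2T_\star\rfloor,$$
$$r=\min\{\lfloor n/2\rfloor,E_0\},\quad I'=\min\{I,\lfloor E_0/r\rfloor\},\quad E=rI'.$$
Then $d'En=\Theta(D')$ and $\kappa=\lfloor K/(d'E)\rfloor\ge n$. Put
$$\alpha=\tfrac18\sqrt{n/\kappa},\quad\theta=\tfrac1{16},\quad\beta=\theta^{2E+1},\quad\omega=\theta^{4r+2},\quad\omega_i=\omega^{I'+1-i}.$$
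Divide $\{1,\dots,E\}$ into $I'$ consecutive *stages* of length $r$, and let $i(e)$ be the stage of $e$. The context has coordinates $c_{\rm ret}$ and $c_j^+,c_j^-$ for $j\le d'$, and at least one idle coordinate.

**The instance.** There are three kinds of states. Any unused states lead directly to $g$.

* The *penalty state* $b$ has loss $1$. It moves to $g$ with probability $1/B_\star$ and otherwise stays. All other losses are zero.
* The $I$ *decision states* form a cycle, and episodes start at the first. One action moves along the cycle. The other $n$ state-action pairs are *arms*.
* For $i\le I'$, the *relays* $i^+$ and $i^-$ behave identically under all actions. With probability $\omega_i/2$ they exit, to $g$ and to $b$ respectively. With probability $c_{\rm ret}/2$ they return to the first decision state. Otherwise they stay.

Draw independent uniform arms $z_{j,e}$ for $j\le d'$ and $e\le E$. Pulling arm $z$ leads to the relays with probabilities
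$$P^c(i^+\mid z)=2^{-i}\Big(\beta+\alpha\sum_{j,e}c_j^+\theta^e\Big),\qquad P^c(i^-\mid z)=2^{-i}\Big(\beta+\alpha\sum_{j,e}c_j^-\theta^{2e+1}\Big),$$
where the sums run over the pairs with $i(e)=i$ and $z_{j,e}=z$. Otherwise the state is unchanged, which has probability at least $1/2$. This kernel is linear and valid on the whole simplex.

All values are at most $B_\star$. Under any context, a proper stationary deterministic policy spends at most $2/\omega_1$ expected steps in relays. Before each relay visit it spends at most $I+1/\beta$ expected steps. Its expected hitting time is therefore at most
$$\frac2{\omega_1}\Big(1+I+\frac1\beta\Big)+B_\star\le|S|B_\star2^{38E}\le T_\star.$$

**The contexts.** The epochs $(j,e)$ occur in lexicographic order, and each lasts $\kappa$ episodes. Leftover episodes repeat the last context. Epoch $(j,e)$ uses
$$c_j^+=\beta\theta^{-e},\qquad c_j^-=\beta\theta^{-2e},\qquad c_{\rm ret}=\omega_{i(e)},$$
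with all remaining mass on the idle coordinate.

**The gap.** Fix $(j,e)$. Write $i^\star=i(e)$, $\mu_e=\beta2^{-i^\star}$ and $k_i=2^{i^\star-i}\omega_i/(\omega_i+\omega_{i^\star})$. Then $k_{i^\star}=1/2$, all $k_i\le1/2$, and $k_{i^\star-t}\le(2\omega)^t$. Also $\bar k=\sum_ik_i\in[1/2,2]$.

Call a pull *decisive* if it is followed by a relay visit that ends in an exit. A pull of $z$ is decisive with exit to $g$ with probability $\mu_ep^+(z)$, and with exit to $b$ with probability $\mu_ep^-(z)$, where
$$p^+(z)=\bar k+\alpha\!\!\sum_{e':z_{j,e'}=z}\!\!k_{i(e')}\theta^{e'-e},\qquad p^-(z)=\bar k+\alpha\!\!\sum_{e':z_{j,e'}=z}\!\!k_{i(e')}\theta^{2(e'-e)+1}.$$
An episode thus has at most $1/\mu_e$ pulls in expectation. Put $\mathrm{adv}=(p^+-p^-)/(p^++p^-)$. The expected regret of an episode is
$$\frac{B_\star}2\,\mathbb E\big[\max_z\mathrm{adv}(z)-\mathrm{adv}(\text{decisive arm})\big]\ge0.\tag{8}$$

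Terms with $e'<e$ contribute nonpositively to $p^+-p^-$, and terms with $e'\ge e$ contribute nonnegatively. Every $z\ne z_{j,e}$ therefore has $p^+-p^-\le\frac\alpha2\sum_{t\ge1}\theta^t=\alpha/30$, so $\mathrm{adv}(z)\le\alpha/(60\bar k)$.

Call an arm *fresh* if it differs from $z_{j,e'}$ for every $e'<e$ in stage $i^\star$. There are at least $n-r+1\ge n/2+1$ fresh arms. Suppose $z_{j,e}$ is fresh. Earlier stages contribute to each of its two sums at most
$$\sum_{t\ge1}(2\omega)^t\theta^{-2r(t+1)}\le\sum_{t\ge1}(2\theta^2)^t\le\tfrac1{32}.$$
This arm therefore has $p^+-p^-\ge7\alpha/16$ and $p^++p^-\le2\bar k+\alpha\le4\bar k$. Its advantage exceeds that of every other arm by at least $(\frac7{64}-\frac1{60})\alpha/\bar k\ge\alpha/24$.

**The information.** Condition on all labels except $z_{j,e}$. Let $\mathbb P_z$ be the law of the history through epoch $(j,e)$ when $z_{j,e}=z$. Let $\mathbb P_0$ be the law for the admissible instance in which this label's terms are deleted.

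The two instances differ only on pulls of $z$ in epochs $(j,e-t)$ with $t\ge0$. On such a pull, two relay probabilities, each at least $\mu_e$, change by at most $\mu_e\alpha\theta^t$, and the self-loop absorbs the difference. Bounding KL by $\chi^2$, the pull contributes at most $3\mu_e\alpha^2\theta^{2t}$. That epoch has at most $\kappa/\mu_{e-t}\le\kappa/\mu_e$ expected pulls in total. By the chain rule,
$$\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\frac{3\alpha^2\kappa}{1-\theta^2}\le\frac n{16}.$$

By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_z)$ over fresh $z$ is at most $1/4$. There are at least two fresh arms. Hence, given that $z_{j,e}$ is fresh, it is the decisive arm in at most a $1/2+1/4$ fraction of the epoch's episodes in expectation.

The label is fresh with probability at least $1/2$. By (8), the epoch has expected regret at least $B_\star\kappa\alpha/384$. Summing over the $d'E$ epochs gives
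$$\Omega(B_\star d'E\sqrt{n\kappa})=\Omega(B_\star\sqrt{D'K}).\qquad∎$$

### A.5 Proof of Theorem 4.3

Let $\mathcal C_F$ consist of the points $(x,y,w,1-x-y-w)$ with $w\in[0,1]$ and $(x,y)$ in a planar base. For finite $F$, the base is the convex hull of the points $(x,x^2)$ with $x\in\{0,\frac1{F-3},\dots,1\}$. This prism has $F$ facets. For $F=\infty$, the base is $\{x^2\le y\le x\}$.

Set
$$E=\big\lfloor\min\{K,\log_4(F-3),\tfrac18\log_2T_\star\}\big\rfloor,\quad\kappa=\lfloor K/E\rfloor,\quad\zeta=16^{-E},\quad\alpha=\frac1{12\sqrt\kappa}.$$
Draw independent uniform signs $\sigma_1,\dots,\sigma_E$, and put $\vartheta=\frac12+\alpha\sum_e\sigma_e4^{-e}$. The function $\psi=y-2\vartheta x+\vartheta^2$ is linear in the context and takes values in $[0,1]$ on $\mathcal C_F$.

**The instance.** The states are a start state with zero loss and the penalty state $b$ of Appendix A.4. Action $+$ leads to $g$ with probability $(\psi+\zeta)/4$, leads to $b$ with probability $(w+\zeta)/4$, and otherwise stays. Action $-$ exchanges $g$ and $b$. All values are at most $B_\star$, and all expected hitting times are at most $2/\zeta+B_\star\le T_\star$.

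**The contexts.** Epoch $e$ lasts $\kappa$ episodes, and leftover episodes repeat the last context. With $u_e=16^{-e}$, it uses
$$x=\tfrac12+\alpha\sum_{e'<e}\sigma_{e'}4^{-e'}-4^{-e},\qquad y=x^2+\zeta,\qquad w=u_e+\zeta.$$
This point lies in $\mathcal C_F$. Indeed, $x\in[1/8,7/8]$ gives $y\le x$, and the lower boundary of the base is within $1/(4(F-3)^2)\le\zeta$ of the parabola.

**The gap.** Let $\tau_e=\sum_{e'\ge e}\sigma_{e'}4^{e-e'}$. It has sign $\sigma_e$, and $|\tau_e|\in[2/3,4/3]$. The two exit probabilities are $a/4$ and $a'/4$, where
$$a=u_e(1+\alpha\tau_e)^2+2\zeta,\qquad a'=u_e+2\zeta.$$
Thus $\sigma_e(a-a')\ge\alpha u_e$ and $a+a'\le7u_e$. As in (8), an episode has expected regret at least $B_\star\alpha/7$ times the probability that its exiting action differs from $\sigma_e$.

**The information.** Fix the other signs and flip $\sigma_e$. The contexts through epoch $e$ do not change. In epoch $e-t$, the quantity $a\ge3u_{e-t}/4$ changes by at most $5u_{e-t}\alpha4^{-t}$, and the self-loop has probability at least $1/2$. Each step at the start state therefore contributes at most $9u_{e-t}\alpha^216^{-t}$ to the KL divergence. An episode has at most $3/u_{e-t}$ such steps in expectation.

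The total divergence through epoch $e$ is at most $29\alpha^2\kappa<1/2$. By Pinsker's inequality, the exiting action is wrong in at least a quarter of the epoch's episodes on average. Summing over epochs gives
$$\mathbb ER_K\ge\frac{B_\star E\kappa\alpha}{28}=\Omega\big(B_\star\sqrt{EK}\big).\qquad∎$$
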